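# Optimizer-Independent Scaling Laws for Dynamic Mini-Batching in Sketched Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaling laws for batch-size schedules have so far described particular optimizers. We determine what a schedule allows *any* optimizer to achieve in sketched linear regression with spectral exponent $a$ and source exponent $b$. The optimizer sees one mini-batch loss and gradient per round and is otherwise unrestricted. For every schedule we prove an explicit minimax lower bound. It is attained up to logarithmic factors by every schedule without short bursts of large batches. With $M$ features, $N$ samples and $T$ rounds, the best one-pass risk over all optimizers and all adaptive schedules is
$$\widetilde\Theta\Big(M^{1-b}+N^{(1-b)/b}+\big(T\min\{T,N/T\}^{2/a}\big)^{1-b}\Big),$$
and a constant batch size attains it. This gives a critical batch size that no optimizer can exceed. Data reuse lowers the exponent of the number of rounds needed for the statistical rate exactly when $b<2a/(a+2)$.

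## 1 Introduction

A batch schedule determines how a data budget is divided among sequential steps. The question behind critical batch sizes (McCandlish et al., 2018) is how few steps can be taken without wasting data.

Chen, Zhou and Zhou (2026) analyze arbitrary schedules for SGD with warmup–stable–decay learning rates, in the sketched model of Lin et al. (2024). They summarize a schedule by an influence-weighted effective batch size and derive a square-root allocation rule. They leave open the joint choice of schedule and horizon, and the effect of momentum and adaptive methods.

Changing the optimizer is known to change the exponents. An analysis of one method therefore cannot say which limitations belong to the schedule itself. We answer that question by minimizing over all optimizers. Our contributions are the following.

- **A scaling law for a prescribed schedule.** We compute the minimax risk of a one-pass schedule $B_1,\dots,B_T$ under a mild regularity condition. The law depends on when the samples arrive: the error that cannot be removed by round $t$ acts as label noise for all later batches (Theorem 3.1).
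- **Scaling laws for fixed budgets.** We find the minimax risk in $(M,N,T)$ with and without data reuse, allowing adaptively chosen batches (Theorem 3.2).
- **The critical batch size over all optimizers.** We obtain the exact exponent of the number of rounds needed for the statistical rate, and the condition under which reuse improves it (Corollary 3.3).

**Notation.** Put $L=\log(eN)$. Constants $c,C$ depend only on $a,b$ and the constant $C_0$ below, and $\widetilde\Theta$ hides such constants and powers of $L$. We write $|v|$ for the Euclidean norm, $\|v\|_A^2=v^\top Av$, and $P_U$ for the orthogonal projector onto $U$.

## 2 Preliminaries

**Problem setup.** The input $x$ has covariance $H$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and $y=\langle x,w^*\rangle+\varepsilon$. The features are $z=Sx\in\mathbb R^M$, where $S$ has independent $\mathcal N(0,1/M)$ entries. Let $\Sigma=SHS^\top$. The excess risk of $u\in\mathbb R^M$ is
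$$\mathcal E(u)=\|S^\top u-w^*\|_H^2 .$$

**Optimization procedures.** In round $t$, an optimizer chooses $u_t\in\mathbb R^M$ and $\iota_t\in\{0,1\}$. For a batch $I_t$ of size $B_t$, it receives
$$\widehat R_t=\frac1{B_t}\sum_{i\in I_t}(z_i^\top u_t-\iota_ty_i)^2,\qquad \widehat g_t=\frac1{B_t}\sum_{i\in I_t}z_i(z_i^\top u_t-\iota_ty_i).$$
The choice $\iota_t=1$ gives the usual loss and half its gradient. The choice $\iota_t=0$ gives a Hessian–vector product, which is a limit of rescaled gradient queries. After $T\le N$ rounds the optimizer outputs $\widehat u$.

Memory, computation and randomization are unrestricted. The model thus includes SGD, all forms of momentum, Adam, Shampoo and quasi-Newton updates. We consider three protocols on $N$ i.i.d. samples.

1. **One pass, prescribed schedule.** The batches are disjoint, with given sizes $B_t\ge1$ summing to $N$.
2. **One pass, free schedule.** The batches are disjoint, and the optimizer chooses their sizes adaptively.
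3. **Multi-pass.** The optimizer chooses arbitrary subsets $I_t\subseteq[N]$ adaptively.

The minimax risk is the infimum of those $r$ for which some optimizer has $\Pr(\mathcal E(\widehat u)\le r)\ge2/3$ on every instance satisfying the assumptions below. For the three protocols we denote it by $\mathcal R(M;B_{1:T})$, $\mathcal R^{\rm op}(M,N,T)$ and $\mathcal R^{\rm mp}(M,N,T)$.

## 3 Main Results

Fix $a>1$, $1<b<a+1$ and $C_0\ge300\cdot2^a$.

**Assumption 1 (Data).** We have $x\sim\mathcal N(0,H)$ with $\lambda_j\le C_0j^{-a}$. The noise is independent and centered, with variance $\sigma^2\le C_0$.

**Assumption 2 (Source condition).** The target may be random. In the eigenbasis of $H$, it satisfies
$$\mathbb E\sum_{j:\lambda_j\le\lambda}\lambda_j(w_j^*)^2\le C_0\lambda^{(b-1)/a}\qquad\text{for all }\lambda>0 .$$

**Interpretation.** These are the usual one-sided capacity and source conditions. For a suitable $C_0$, they contain the model of Chen et al., in which $\lambda_j\asymp j^{-a}$ and $\mathbb E\lambda_j(w_j^*)^2\asymp j^{-b}$. Learning the top $k$ directions leaves risk of order $k^{1-b}$.

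For a schedule, define the *clipped batch size*, the *reach* and the remaining data by
$$\bar B_t=\frac1{\lceil t/2\rceil}\sum_{t/2<s\le t}\min\{B_s,t\},\qquad K_t=\max_{1\le s\le t}s\,\bar B_s^{2/a},\qquad N_{>t}=\sum_{s>t}B_s,$$
with $K_0=1$.

Call the schedule *$\Gamma$-regular*, for $\Gamma\ge1$, if for every $t$ at least $t/\Gamma$ rounds $s\in[t/2,2t]$ have $B_s\ge B_t/\Gamma$. Every nonincreasing schedule is $2$-regular. Polynomial ramps are $O(1)$-regular, as are step schedules whose phases each last a constant fraction of the elapsed time.

**Theorem 3.1 (Minimax law for a prescribed schedule).** Let
$$k_\star=\min\Big\{M,\ \min_{0\le t\le T}\max\big\{K_t,\ (N_{>t}K_t^{b-1})^{1/b}\big\}\Big\}.$$
Every schedule satisfies $\mathcal R(M;B_{1:T})\ge cL^{-C}k_\star^{1-b}$. Every $\Gamma$-regular schedule satisfies $\mathcal R(M;B_{1:T})\le C(\Gamma L)^Ck_\star^{1-b}$. In particular, for polylogarithmic $\Gamma$,
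$$\mathcal R(M;B_{1:T})=\widetilde\Theta\Bigg(\underbrace{M^{1-b}}_{\rm Approx}+\underbrace{N^{\frac{1-b}b}}_{\rm Data}+\underbrace{K_T^{1-b}}_{\rm Rounds}+\underbrace{\max_{0<t<T}\min\Big\{K_t^{1-b},\Big(\frac{K_t^{1-b}}{N_{>t}}\Big)^{\frac{b-1}b}\Big\}}_{\rm Timing}\Bigg).$$

**Interpretation.** The reach $K_t$ bounds the number of directions that can be learned by round $t$. The factor $t$ counts the large eigenvalues that a preconditioner built from past gradients can flatten. An accurate step on the flattened problem costs about $t$ samples, so roughly $\bar B_t$ such steps are available. Acceleration turns them into the factor $\bar B_t^{2/a}$.

The timing term contains the classical rate for $N_{>t}$ samples, with the noise variance replaced by $K_t^{1-b}$. Large early batches can average out label noise. They cannot measure how the covariance acts on a part of the target that has not yet been found.

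**Theorem 3.2 (Minimax laws for fixed budgets).** For all $M\ge1$ and $1\le T\le N$,
$$\mathcal R^{\rm op}(M,N,T)=\widetilde\Theta\Big(M^{1-b}+N^{\frac{1-b}b}+\big(T\min\{T,N/T\}^{2/a}\big)^{1-b}\Big),$$
$$\mathcal R^{\rm mp}(M,N,T)=\widetilde\Theta\Big(M^{1-b}+N^{\frac{1-b}b}+\big(T^{1+2/a}\big)^{1-b}\Big).$$
The one-pass rate is attained by the constant schedule $B_t=\lfloor N/T\rfloor$.

**Interpretation.** Once the optimizer is optimal, no batch-size rule improves on a constant batch by more than logarithmic factors. Polynomial worst-case gains from scheduling therefore compensate for a suboptimal optimizer.

### 3.1 Discussion and Related Works

**Laws for particular methods.** J. Wang et al. (2026) optimize batch schedules for SGD. J.-N. Wang et al. (2026) give phase diagrams for Polyak and Nesterov momentum, whose risk at very large batches is $T^{-2(b-1)/a}$ to leading exponent. Morwani et al. (2026) prove lower bounds for heavy ball and for the accelerated SGD of Jain et al. (2018). Wan and Fang (2026) attain the statistical rate with preconditioned momentum and order $N$ single-sample steps. They also bound the preconditioner rank needed within a class of momentum methods. None of these lower bounds covers all optimizers.

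**Limiting cases.** The data term is classical (Caponnetto and De Vito, 2007), and the approximation term is that of Lin et al. (2024). The rate $T^{-(a+2)(b-1)/a}$ is known for conjugate gradients with exact gradients (Velikanov and Yarotsky, 2024). Theorem 3.2 determines how many fresh samples this rate requires and what replaces it when there are fewer.

**Earlier ideas used in the proofs.** Wishart matrices were introduced as hard regression instances by Braverman et al. (2020). See Dereziński, Epperly and Meyer (2026) for recent bounds with exact products. Our lower bound adds an exact posterior under *mini-batch* products and a chain of blocks that is hard at all time scales simultaneously.

Our algorithm combines covariance preconditioning, as in Wan and Fang (2026), aggregated momentum (Lucas et al., 2019) and a recursive gradient estimator (Nguyen et al., 2017). The use of many momentum time scales to accelerate under sampling noise follows Yarotsky (2025).

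### 3.2 The critical batch size

**Corollary 3.3.** Let $M\ge N^{1/b}$ and $T=\lceil N^\alpha\rceil$ with $0<\alpha\le1$. The minimax risk is $N^{(1-b)/b+o(1)}$ if and only if $\alpha\ge\alpha^{\rm mp}$ with data reuse, or $\alpha\ge\alpha^{\rm op}$ in one pass, where
$$\boxed{\ \alpha^{\rm mp}=\frac a{b(a+2)},\qquad \alpha^{\rm op}=\begin{cases}\alpha^{\rm mp},&b\ge\frac{2a}{a+2},\\[1mm] \dfrac{a-2b}{b(a-2)}>\alpha^{\rm mp},&b<\frac{2a}{a+2}.\end{cases}\ }$$
The one-pass critical batch size is thus $N^{1-\alpha^{\rm op}+o(1)}$.

### 3.3 Proof sketch

For the lower bound, the features form a chain of Gaussian blocks of growing dimension. Block $j$ is hard during the $j$th geometric time interval. Its right-hand side is a random image of the solution of block $j-1$, so earlier queries to it are nearly useless, however large their batches.

After we reveal one auxiliary chi-square variable per round, the posterior of the chain is exactly Gaussian. We then track the part of the solution that is orthogonal to everything observed. A last block turns this part into a statistical problem for the remaining samples.

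For the upper bound, we double the number of learned directions in each stage. A stage solves a preconditioned ridge problem to constant relative accuracy and then measures the covariance on the resulting increment. Later increments are smaller and need fewer samples, which produces the timing term.

## 4 Examples

Take $a=2$ and $b=3/2$, the values simulated by Chen et al., and let $M$ be large. The statistical rate needs $N^{1/3+o(1)}$ rounds. The SGD bias law $T^{-(b-1)/a}$ needs order $N^{4/3}$ updates, and the accelerated law needs order $N^{2/3}$. Theorem 3.1 also gives the following rates, up to logarithms.

| Schedule | Minimax risk | Dominant term |
|---|---|---|
| $n$ batches of size $n^5$ | $n^{-1}$ | Rounds |
| $n^2$ batches of size $n^2$ | $n^{-4/3}$ | Data |
| The first followed by the second | $n^{-5/3}$ | Timing |
| The same total rounds and samples, spread evenly | $n^{-2}$ | Rounds and Data |

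For $a=4$ and $b=6/5$, Corollary 3.3 gives $\alpha^{\rm op}=2/3$ and $\alpha^{\rm mp}=5/9$.

## 5 Conclusion

The value of a regular batch schedule is determined by its reach and by the data remaining at each time. This settles the minimax trade-off between rounds and samples, up to logarithms. Schedules with short bursts, and multi-pass training with a limit on gradient evaluations, remain open.

## References

- M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth (2020). The gradient complexity of linear regression. *COLT*.
- A. Caponnetto, E. De Vito (2007). Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*
- Z. Chen, Z. Zhou, D. Zhou (2026). Scaling laws for dynamic mini-batch SGD in sketched linear regression. arXiv:2605.24316.
- M. Dereziński, E. Epperly, R. Meyer (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
- N. Halko, P.-G. Martinsson, J. Tropp (2011). Finding structure with randomness. *SIAM Review*.
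- P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, A. Sidford (2018). Accelerating stochastic gradient descent for least squares regression. *COLT*.
- V. Koltchinskii, K. Lounici (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*.
- L. Lin, J. Wu, S. Kakade, P. Bartlett, J. Lee (2024). Scaling laws in linear regression: compute, parameters, and data. *NeurIPS*.
- J. Lucas, S. Sun, R. Zemel, R. Grosse (2019). Aggregated momentum: stability through passive damping. *ICLR*.
- S. McCandlish, J. Kaplan, D. Amodei, et al. (2018). An empirical model of large-batch training. arXiv:1812.06162.
- D. Morwani, A. Meterez, P. Nair, S. Kakade (2026). Compute efficiency and serial runtime tradeoffs for stochastic momentum methods. arXiv:2606.19179.
- L. Nguyen, J. Liu, K. Scheinberg, M. Takáč (2017). SARAH: a novel method for machine learning problems using stochastic recursive gradient. *ICML*.
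- M. Velikanov, D. Yarotsky (2024). Tight convergence rate bounds for optimization under power law spectral conditions. *JMLR*.
- H. Wan, C. Fang (2026). Preconditioning and momentum are all you need for high-dimensional linear regression. arXiv:2612.08755.
- J. Wang et al. (2026). Fast catch-up, late switching: optimal batch size scheduling via functional scaling laws. arXiv:2602.14208.
- J.-N. Wang et al. (2026). Momentum in large-batch training: Polyak enlarges the critical batch size, Nesterov improves data efficiency. arXiv:2609.02728.
- D. Yarotsky (2025). Corner gradient descent. arXiv:2504.12519.

---

# Supplementary Material

## A Appendix Preliminaries

Symbols introduced in Appendices C–E are local to each appendix. We use the following facts.

**(F1)** (Lin et al., 2024.) If $\lambda_j\asymp j^{-a}$, then with probability $1-e^{-\Omega(M)}$ the eigenvalues of $\Sigma$ satisfy $\mu_j\asymp j^{-a}$. By monotonicity in $H$, the bound $\mu_j\le Cj^{-a}$ holds under Assumption 1. It implies $\operatorname{tr}\Sigma(\Sigma+\ell^{-a}I)^{-1}\le C\ell$ for all $\ell\ge1$.

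**(F2)** (Koltchinskii and Lounici, 2017, Theorem 9.) Suppose a centered vector has covariance $\Omega\preceq I$, and each of its linear marginals has sub-Gaussian norm at most $C$ times its standard deviation. If $n\ge C'(1+\operatorname{tr}\Omega)$, the empirical covariance of $n$ independent copies is within $1/2$ of $\Omega$ in operator norm with probability $1-e^{-cn}$.

**(F3)** (Halko et al., 2011, Propositions 10.1 and 10.2.) For a standard Gaussian matrix $Z$ and fixed $A,B$,
$$\mathbb E\|AZB\|_F^2=\|A\|_F^2\|B\|_F^2,\qquad \mathbb E\|AZB\|\le\|A\|\|B\|_F+\|A\|_F\|B\|.$$
For a standard Gaussian $(d+q)\times d$ matrix $G$ with $d,q\ge2$,
$$\mathbb E\|G^+\|_F^2=\frac d{q-1},\qquad \mathbb E\|G^+\|\le\frac{e\sqrt{d+q}}q.$$

**(F4)** Let $z\sim\mathcal N(0,\Sigma)$, and let $r$ be a centered variable jointly Gaussian with $z$, plus independent centered noise. Then $\mathbb E[r^2zz^\top]\preceq3\,\mathbb E[r^2]\,\Sigma$. Also, $\mathbb E|g|^{-2}\le1/(d-2)$ for $g\sim\mathcal N(\mu,I_d)$ and $d\ge3$.

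**(F5)** Let $\Xi$ be standard Gaussian with $B$ rows, let $e\ne0$ be a vector, and put $\hat e=e/|e|$. Splitting the rows along $e$ gives
$$|\Xi e|=|e|\chi_B,\qquad \Xi^\top\Xi e=|e|\chi_B\,(\chi_B\hat e+g_\perp),$$
where $\chi_B$ has the chi distribution and $g_\perp\sim\mathcal N(0,P_{e^\perp})$ is independent of it.

## B Assembling the Proofs of the Main Theorems

The next two propositions are proved in Appendices D and E.

**Proposition B.1 (Lower bound).** Let $\Lambda=\lceil C_1L\rceil$ with $C_1$ large. Fix $K\ge1$ and integers $0\le\tau\le\min\{K,N\}$, $N'\ge0$ and $t_1\in[K^{a/(a+2)},2K]$. Put $t_0=0$ and $t_j=\Lambda^{j-1}t_1$ for $j\ge1$. Let $J\ge1$ be the least index with $t_J\ge\tau$. *Phase $j$* consists of the rounds in $(t_{j-1},\min\{t_j,\tau\}]$.

Suppose a one-pass optimizer uses at most $N'$ samples after round $\tau$ and always satisfies
$$\sum_{s\in\text{phase }j}\min\{1,B_s/t_j\}\le4(\Lambda K/t_j)^{a/2},\qquad 1\le j\le J.\tag{1}$$
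Then on some instance, with probability at least $1/2$,
$$\mathcal E(\widehat u)\ge\Lambda^{-C}\max\{K,(N'K^{b-1})^{1/b}\}^{1-b}.$$
The conclusion also holds for multi-pass optimizers when $(\tau,K,N')$ equals $(0,1,N)$ or $(T,T^{1+2/a},0)$.

**Proposition B.2 (Upper bound).** Let $\theta=C_2L^6$ with $C_2$ large, let $\ell_i=2^i$, and let $k=\ell_I\le\min\{M,N\}/\theta$. Suppose the schedule contains, in time order for $i=0,\dots,I$, two successive groups of $n_i$ rounds with batch sizes at least $\underline B_i$. Suppose also that
$$n_i\underline B_i\ge\theta k^b\ell_i^{1-b},\qquad n_i\min\{n_i,\underline B_i\}^{2/a}\ge\theta\ell_i.\tag{2}$$
Then a one-pass optimizer has $\mathcal E(\widehat u)\le CLk^{1-b}$ with probability at least $2/3$.

### B.1 Proof of Theorem 3.1

**Lower bound.** Lemma C.1 gives the term $M^{1-b}$. For each $0\le\tau\le T$, apply Proposition B.1 with $K=K_\tau\ge\tau$, $N'=N_{>\tau}$ and $t_1=\lceil K^{a/(a+2)}\rceil$. It remains to check (1).

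In phase 1 the sum is at most $t_1$, and $t_1^{1+2/a}\le8K$ gives (1). For $j\ge2$, cover the phase by intervals $(s/2,s]$, starting at its last round and replacing $s$ by $\lfloor s/2\rfloor$ while $s>t_{j-1}$. Each interval contributes at most $\bar B_s\le(K/s)^{a/2}$. The total is at most $4(K/t_{j-1})^{a/2}$, which is (1).

**Upper bound.** Let $\Upsilon=64\Gamma^2L^2$ and $\Lambda'=\theta\Upsilon^3$. If $k_\star<\Lambda'$, output $0$, which has expected excess risk at most $C$. Otherwise, let $k=2^I$ be the largest power of two not exceeding $k_\star/\Lambda'$.

Let $\tau_i$ be the first time with $K_{\tau_i}\ge\Lambda'\ell_i$. It exists because $k_\star\le K_T$. Since $K_{\tau_i-1}<\Lambda'\ell_i\le k_\star$, the definitions of $K_t$ and $k_\star$ give
$$\tau_i\bar B_{\tau_i}^{2/a}\ge\Lambda'\ell_i,\qquad N_{>\tau_i-1}\ge k_\star^b(\Lambda'\ell_i)^{1-b}\ge\Lambda'k^b\ell_i^{1-b}.\tag{3}$$

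Let $s_i'$ maximize $sB_s$ over $s>\tau_i/2$. Using $\sum_{s\le T}1/s\le L$, we get
$$s_i'B_{s_i'}\ge\max\{\tau_i\bar B_{\tau_i}/2,\ N_{>\tau_i-1}/L\}.$$
Set $s_0=s_0'$. For $i\ge1$, set $s_i=s_i'$ if $s_i'>4s_{i-1}$, and $s_i=s_{i-1}$ otherwise. Then $s_i>\tau_i/8$. Also $s_iB_{s_i}\ge s_i'B_{s_i'}$, because the maxima are taken over shrinking sets.

Distinct values of $s_i$ have disjoint windows $[s_i/2,2s_i]$. By regularity, each window contains at least $s_i/\Gamma$ rounds of size at least $\underline B_i=\lceil B_{s_i}/\Gamma\rceil$. Split these rounds in time order, giving two groups to each of the at most $I+1\le2L$ indices that share the window. Rounding is harmless, since (3) gives $\tau_i^3\ge\Lambda'$. We obtain $n_i\ge s_i/(8\Gamma L)$, and hence
$$n_i\ge\tau_i/\Upsilon,\qquad n_i\underline B_i\ge\max\{\tau_i\bar B_{\tau_i},\ \Lambda'k^b\ell_i^{1-b}\}/\Upsilon .$$

The first part of (2) follows. For the second, $\bar B_{\tau_i}\le\tau_i$ and (3) give $n_i^{1+2/a}\ge\theta\ell_i$. If $a\le2$, then $n_i\underline B_i^{2/a}\ge n_i\underline B_i\ge\theta\ell_i$. If $a>2$, then
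$$n_i\underline B_i^{2/a}=n_i^{1-2/a}(n_i\underline B_i)^{2/a}\ge\tau_i\bar B_{\tau_i}^{2/a}/\Upsilon\ge\theta\ell_i.$$
Proposition B.2 finishes the proof. ∎

### B.2 Proofs of Theorem 3.2 and Corollary 3.3

In both protocols, Lemma C.1 and Proposition B.1 with $(\tau,K,N')=(0,1,N)$ give the first two terms of the lower bound. The third multi-pass term is stated in Proposition B.1. For one pass, take $\tau=t_1=T$, $N'=0$ and $K=T\min\{T,N/T\}^{2/a}$. Condition (1) holds for every adaptive rule, because
$$\sum_s\min\{1,B_s/T\}\le\min\{T,N/T\}=(K/T)^{a/2}.$$

The constant schedule $B=\lfloor N/T\rfloor$ is $2$-regular and has $K_t=t\min\{t,B\}^{2/a}$ for $t\ge1$. For $t\le T/2$ we have $N_{>t}\ge N/4$, and for $t>T/2$ we have $K_t\ge K_T/8$. Hence $k_\star\ge c\min\{M,N^{1/b},K_T\}$, and Theorem 3.1 gives the one-pass upper bound. The multi-pass upper bound is proved in Appendix E.4.

For the corollary, the condition $T^{1+2/a}\ge N^{1/b}$ means $\alpha\ge\alpha^{\rm mp}$. One pass also requires $T(N/T)^{2/a}\ge N^{1/b}$. This is automatic for $a\le2$, and for $a>2$ it means $\alpha\ge(a-2b)/(b(a-2))$. The latter threshold exceeds $\alpha^{\rm mp}$ exactly when $b<2a/(a+2)$. ∎

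## C Approximation Error

**Lemma C.1.** For $1\le\ell\le cM$,
$$\mathbb E\min_u\{\mathcal E(u)+\ell^{-a}|u|^2\}\le C\ell^{1-b}.$$
On some instance, $\min_u\mathcal E(u)\ge cM^{1-b}$ with probability at least $4/5$.

*Proof.* Split the coordinates into the head $h=\{j:\lambda_j>\ell^{-a}\}$ and its complement $h'$. The head has at most $C\ell\le M/4$ elements. Summing Assumption 2 over dyadic eigenvalue ranges, and using $b<a+1$, gives $\mathbb E|w_h^*|^2\le C\ell^{a+1-b}$.

Take $u=S_h(S_h^\top S_h)^{-1}w_h^*$, which fits the head exactly. The inverse Wishart mean gives $\mathbb E|u|^2\le2\mathbb E|w_h^*|^2$. Since $u$ is independent of $S_{h'}$ and $\operatorname{tr}H_{h'}\le C\ell^{1-a}$,
$$\mathbb E\,\mathcal E(u)=\frac{\operatorname{tr}H_{h'}}M\,\mathbb E|u|^2+\mathbb E\|w_{h'}^*\|_H^2\le C\ell^{1-b}.$$

For the second claim, take $H=\operatorname{diag}(j^{-a})_{j\le10M}$, with $H^{1/2}w^*$ uniform on the sphere of squared radius $(10M)^{1-b}$. Both assumptions hold. The range of $H^{1/2}S^\top$ captures on average a tenth of this squared norm. By Markov's inequality, it captures at most half with probability at least $4/5$. ∎

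## D The Lower Bound

We prove Proposition B.1. Constants in this appendix do not depend on $C_1$. Condition on $S$ and on the optimizer's random seed. A query at $u$ can be simulated by a query at $w=S^\top u$ to the unsketched problem, so we allow arbitrary unsketched queries and outputs.

### D.1 The hard instance

Let $a'=\lceil a\rceil+3$. For $1\le j\le J$, set
$$d_j=\Lambda^{a'}t_j,\qquad q_j=\lceil\Lambda t_j(t_j/K)^{a/2}\rceil,\qquad m_j=d_j+q_j .$$
Set also
$$\kappa=\Lambda^{3a'}K,\qquad p=\big\lceil\max\{\kappa,(N'\kappa^{b-1})^{1/b}\}\big\rceil,\qquad\rho=\Lambda^{-6}\kappa^{1-b},$$
with $m_0=1$ and $d_{J+1}=q_{J+1}=m_{J+1}=p$.

We have $J\le\Lambda$, $t_J\le\Lambda K$ and $q_1\ge\Lambda$. For $j\le J$, substitution gives
$$\frac{q_{j+1}}{q_j},\ \frac{d_{j+1}}{d_j}\ge\Lambda,\qquad\frac{q_j}{d_j}\le\frac{q_j}{d_j}\Big(\frac{\Lambda K}{t_j}\Big)^{a/2}\le\Lambda^{-2},\qquad\frac{d_j^{1+a/2}}{q_j}\le\kappa^{a/2}.\tag{4}$$

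Draw the following matrices independently. For $j\le J$, $G_j\in\mathbb R^{m_j\times d_j}$ is standard Gaussian, while $G_{J+1}=\sqrt p\,I$. For $j\le J+1$, $E_j\in\mathbb R^{d_j\times m_{j-1}}$ has independent $\mathcal N(0,\epsilon_j^2)$ entries, where
$$\epsilon_1^2=\rho\,\frac{q_1-1}{d_1},\qquad\epsilon_j^2=\frac{q_j-1}{d_j}\quad(2\le j\le J),\qquad\epsilon_{J+1}^2=(\kappa/p)^{b-1}.$$

A sample is generated from a standard Gaussian latent vector $\xi=(\xi_0,\dots,\xi_{J+1})$, with $\xi_j\in\mathbb R^{m_j}$, by
$$y=\xi_0,\qquad x_j=d_j^{-(a+1)/2}\big(G_j^\top\xi_j+E_j\xi_{j-1}\big),\qquad1\le j\le J+1 .$$
For a parameter $w$, put $v_j=d_j^{-(a+1)/2}w_j$. Then $\langle x,w\rangle-\iota y=\langle e,\xi\rangle$, where
$$e_0=E_1^\top v_1-\iota,\qquad e_j=G_jv_j+E_{j+1}^\top v_{j+1}\quad(1\le j\le J),\qquad e_{J+1}=\sqrt p\,v_{J+1}.\tag{5}$$

Let $\mathbf G$ be the map $w\mapsto(e_1,\dots,e_{J+1})$, and put $W=\mathbf G^\top\mathbf G$ and $\psi=\mathbb E[xy]$. Given the matrices, this is a well-specified Gaussian model with
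$$H=W+\psi\psi^\top,\qquad\sigma^2=(1+\psi^\top W^{-1}\psi)^{-1},\qquad w^*=\sigma^2W^{-1}\psi .$$
The vector $\beta=-\mathbf GW^{-1}\psi$ is the minimum-norm solution $(\beta_1,\dots,\beta_{J+1})$ of
$$G_j^\top\beta_j=-E_j\beta_{j-1}\quad(1\le j\le J+1),\qquad\beta_0=1.\tag{6}$$

**Lemma D.1.** With probability at least $0.9$, this instance satisfies Assumptions 1 and 2 and has $\sigma^2\in[1/2,1]$.

*Proof.* *Largest eigenvalues.* Except with probability $\sum_je^{-cd_j}$, we have $\|G_j\|,\|E_j\|\le3\sqrt{d_j}$ for all $j$. The columns of $\mathbf G$ in blocks $j\ge i$ then have joint operator norm at most $12d_i^{-a/2}$. Any index $n$ in block $i$ satisfies $n\le2d_i$. The min–max principle gives $\lambda_n(W)\le144\cdot2^an^{-a}$.

*Smallest eigenvalue.* Back-substitution in (5) gives $v_i=\sum_{j\ge i}(-1)^{j-i}F_{ij}e_j$, where $F_{jj}=G_j^+$ and $F_{ij}=G_i^+E_{i+1}^\top F_{i+1,j}$.

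We have $\epsilon_j^2\,\mathbb E\|G_j^+\|_F^2\le1$ for all $j$. By (F3) and induction, $\epsilon_i^2\,\mathbb E\|F_{ij}\|_F^2\le1$. Put $\phi_{ij}=q_id_i^{-1/2}\,\mathbb E\|F_{ij}\|$. Applying (F3) again,
$$\phi_{jj}\le4,\qquad\phi_{ij}\le4+\sqrt{2q_i/q_{i+1}}\;\phi_{i+1,j},$$
so $\phi_{ij}\le8$. The $(i,j)$ block of the resulting left inverse of $\mathbf G$ therefore has expected norm at most $8d_i^{1+a/2}/q_i$.

Let $W_\circ$ be the principal submatrix of $W$ on the first $J$ blocks. By (4) and Markov's inequality, with probability at least $0.97$,
$$\|W_\circ^{-1}\|\le C\Lambda^4\kappa^a,\qquad\|W^{-1}\|\le C\Lambda^4p^a.$$

*Source condition.* Write $W^{-1}\psi=w^\circ+\Delta$, where $w^\circ$ is the $W$-orthogonal projection onto the first $J$ blocks. Then $\|w^\circ\|_W=|\beta^\circ|$, where $\beta^\circ$ is the minimum-norm solution of the first $J$ equations in (6).

The particular solution $\eta_0=1$, $\eta_j=-(G_j^+)^\top E_j\eta_{j-1}$ has $\mathbb E|\eta_j|^2=\rho$ for $1\le j\le J$. Hence $\mathbb E\|w^\circ\|_W^2\le J\rho$. Appending $-p^{-1/2}E_{J+1}\beta_J^\circ$ to $\beta^\circ$ solves all of (6), so
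$$\mathbb E\|\Delta\|_W^2=\mathbb E\big(|\beta|^2-|\beta^\circ|^2\big)\le J\rho\,\epsilon_{J+1}^2.$$
With probability at least $0.97$, we therefore have $\|w^\circ\|_W^2\le C\Lambda^{-5}\kappa^{1-b}$ and $\|\Delta\|_W^2\le C\Lambda^{-5}p^{1-b}$.

In particular $\psi^\top W^{-1}\psi\le1$. This gives $\sigma^2\ge1/2$ and $H\preceq2W$, and Assumption 1 follows. Moreover, each pair $(w,\ell)\in\{(w^\circ,\kappa),(\Delta,p)\}$ satisfies $\|w\|_H^2\le\ell^{1-b}$ and $|w|^2\le\ell^{a+1-b}$. Its energy on eigenvalues at most $\lambda$ is thus bounded by
$$\min\{\ell^{1-b},\lambda\ell^{a+1-b}\}\le\lambda^{(b-1)/a}.$$
Assumption 2 follows with constant $4$. ∎

### D.2 The posterior under mini-batch queries

We give the optimizer extra information, and call a quantity *known* if it is determined by everything revealed so far. We maintain known subspaces $U_j\subseteq\mathbb R^{m_j}$ and $V_j\subseteq\mathbb R^{d_j}$, initially zero. To *add* a known vector $f$ to $U_j$ means to enlarge $U_j$ by $f$ and to reveal $G_j^\top f$ and $E_{j+1}f$.

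During phase $i$, the matrices $G_1,\dots,G_{i-1}$ and $E_1,\dots,E_i$ are known. When the phase ends, we reveal $G_i$, and then $E_{i+1}$ if $i<J$.

Consider a round of phase $i$ with batch size $B$. Let the rows of $\Xi$ be its latent vectors, and put $h=\Xi^\top\Xi e$. We perform three steps.

1. For each $j>i$, enlarge $V_j$ by $v_j$ and reveal $E_j^\top v_j$. For $i<j\le J$, reveal $G_jv_j$ and add it to $U_j$. Add $E_{i+1}^\top v_{i+1}$ to $U_i$.
2. Reveal $h$ and $\vartheta=\chi_{B-1}^2/|e|^2$, using a fresh chi-square variable. Set $\vartheta=0$ if $B=1$ or $e=0$.
3. Add $h_j$ to $U_j$ for $i\le j\le J$.

The oracle's response is now known. Its $j$th gradient block is a known multiple of $G_j^\top h_j+E_jh_{j-1}$, and its loss is $\langle h,e\rangle/B$.

**Lemma D.2.** In phase $i$, between rounds and after step 1, the unrevealed matrices are conditionally independent, with
$$E_j\overset d=\text{known}+\epsilon_jP_{V_j^\perp}ZP_{U_{j-1}^\perp},\qquad G_j\overset d=P_{U_j}G_j+P_{U_j^\perp}Z\,\Omega_j^{1/2}.$$
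Here each $Z$ is standard Gaussian, and $P_{U_j}G_j$ and $\Omega_j\succeq0$ are known. Until the first round of phase $j$, we have $\Omega_j=P_{V_j^\perp}$.

*Proof.* We use induction. Revealing a product of one Gaussian matrix with a known vector preserves independence and projects out that direction. When $G_jv_j$ is revealed, the new conditional mean lies along $P_{U_j^\perp}G_jv_j$, and this direction is then added to $U_j$. So step 1 preserves the stated form.

After step 1, the only unknown part of $e$ is $P_{U_i^\perp}G_iv_i$, and
$$|e|^2=\text{known}+|P_{U_i^\perp}G_iv_i|^2 .$$
If $\Omega_iv_i=0$, then $e$ is known and step 2 carries no information about the matrices. Otherwise $e\ne0$ almost surely.

Let $n$ be the latent dimension and $R=\langle h,e\rangle$. By (F5), the component of $h$ along $e$ is $R/|e|=|e|\chi_B^2$. Given this component, the rest is $\mathcal N(0,RP_{e^\perp})$. On $R>0$, the density of $h$ is therefore a constant times
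$$|e|^{1-B}R^{\frac B2-1}\exp\Big(-\frac R{2|e|^2}\Big)\cdot R^{-\frac{n-1}2}\exp\Big(-\frac{|h|^2-R^2/|e|^2}{2R}\Big)=|e|^{1-B}R^{\frac{B-n-1}2}\exp\Big(-\frac{|h|^2}{2R}\Big).$$
For $B\ge2$, the density of $\vartheta$ is a constant times $|e|^{B-1}\vartheta^{(B-3)/2}\exp(-\vartheta|e|^2/2)$.

The powers of $|e|$ cancel. For every $B\ge1$, the joint likelihood is thus a function of $(h,\vartheta,R)$ times $\exp(-\vartheta|e|^2/2)$. Step 3 makes $R$ known, so the first factor drops out of the posterior. The second factor is a centered Gaussian tilt of the rows of $P_{U_i^\perp}G_i$. It replaces $\Omega_i$ by
$$\Omega_i-\frac{\vartheta\,\Omega_iv_iv_i^\top\Omega_i}{1+\vartheta v_i^\top\Omega_iv_i}.$$
What remains is conditioning on the linear observations of step 3, which preserves the form. ∎

### D.3 The hidden part of the solution

Let $\mathcal A_0=\{1\}$ and $\mathcal A_j=\{\eta:G_j^\top\eta\in-E_j\mathcal A_{j-1}\}$. By (6), $\beta_j\in\mathcal A_j$. Let $Y_j$ be the linear space parallel to the affine space $\mathcal A_j$. Then $\dim Y_j\le q_1+\dots+q_j$.

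In phase $i$, define
$$\mathcal X=(U_i+Y_i)^\perp,\qquad\beta_\perp=P_{\mathcal X}\eta\quad(\text{any }\eta\in\mathcal A_i),\qquad D=|\beta_\perp|^2 .$$
Adding $f$ to $U_i$ multiplies $D$ by $1-\delta(f)$, where $\delta(f)$ is the squared cosine between $\beta_\perp$ and $P_{\mathcal X}f$. We set $\delta(f)=0$ if $P_{\mathcal X}f=0$.

Put $d=\dim\mathcal X$ and $q=\dim U_i^\perp-d$. Since $\dim U_i\le3t_i$, (4) gives
$$d\ge(1-C/\Lambda)d_i,\qquad q\le\dim Y_i\le(1+C/\Lambda)q_i.\tag{7}$$

The definition of $Y_i$ gives $Y_i^\perp=G_i(E_iY_{i-1})^\perp$. Hence $\mathcal X=G_i\mathcal K$ for the known subspace $\mathcal K=(G_i^\top U_i+E_iY_{i-1})^\perp$.

The form $\Omega_i$ is positive definite on $\mathcal K$, because $G_i$ is injective and $P_{U_i}G_i$ vanishes there. Choose a known basis matrix $Q$ of $\mathcal K$ with $Q^\top\Omega_iQ=I$. By Lemma D.2, $X=G_iQ$ has $d$ independent standard Gaussian columns in $U_i^\perp$, and its range is $\mathcal X$. Moreover,
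$$X^\top\beta_\perp=-Q^\top E_i\eta'\qquad\text{for any }\eta'\in\mathcal A_{i-1}.\tag{8}$$

The right side is known, so we may rotate $Q$ to align it with the first coordinate. Let $\mathcal X_1$ be the span of columns $2,\dots,d$. Then $\beta_\perp$ is parallel to $X_1^\perp=P_{\mathcal X_1^\perp}X_1$, and
$$D=|Q^\top E_i\eta'|^2/|X_1^\perp|^2,\qquad|X_1^\perp|^2\sim\chi_{q+1}^2.\tag{9}$$

**Lemma D.3.** Conditionally on the revealed information:

1. $\mathbb E\,\delta(f)\le1/d$ for every known $f$.
2. $\mathbb E\,\delta(G_iv)\le(q+1)/(d-3)$ for every known $v$.
3. After step 1, $\displaystyle\mathbb E\,\delta(h_i)\le\frac{q+1}{d-3}\min\Big\{1,\frac B{d-3}\Big\}+\frac1{d-1}$.

In each case $\delta<1$ almost surely.

*Proof.* For the first claim, apply Gram–Schmidt to $X_d,\dots,X_1$. This gives a uniformly random orthonormal frame whose last vector is parallel to $\beta_\perp$. The frame vectors are exchangeable, which proves the bound.

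For the second, write $P_{U_i^\perp}G_iv=X\alpha+\varsigma g$. Here $\alpha$ and $\varsigma$ are known, and $g$ is an independent standard Gaussian vector in $U_i^\perp$. Put $s^2=\alpha_1^2+\varsigma^2$. If $s=0$, then $\delta=0$.

Otherwise, condition on $X_2,\dots,X_d$. The projection of $G_iv$ onto $\mathcal X_1$ is Gaussian with covariance $s^2I_{d-1}$. Its component along $X_1^\perp$ depends only on the parts of $X_1$ and $g$ orthogonal to $\mathcal X_1$. That component is therefore independent of the projection, and it has second moment $\alpha_1^2(q+1)+\varsigma^2\le s^2(q+1)$. Bound $\delta$ by the ratio of the two squared lengths and apply (F4).

For the third, condition on all the matrices. After step 1, $P_{\mathcal X}e_i=P_{\mathcal X}G_iv_i$. If this vector vanishes, $P_{\mathcal X}h_i$ is isotropic or zero, and the bound holds. Otherwise let $o$ be its direction.

By (F5), $P_{\mathcal X}h_i$ is proportional to $\zeta o+g'$. Here $g'$ is standard Gaussian in $\mathcal X\cap o^\perp$, and $\zeta$ is independent of $g'$ with $\mathbb E\zeta^2\le B$. By the symmetry of $g'$, the conditional mean of $\delta(h_i)$ is at most
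$$\delta(G_iv_i)\,\mathbb E\frac{\zeta^2}{\zeta^2+|g'|^2}+\frac1{d-1}\le\delta(G_iv_i)\min\Big\{1,\frac B{d-3}\Big\}+\frac1{d-1}.$$
Now apply the second claim. These representations also show that $\delta<1$ almost surely. ∎

Let $D_i^{\rm start}$ and $D_i$ be the values of $D$ at the start and end of phase $i$. Let $o_i$ be the direction of $\beta_\perp$ at the end of the phase, and put $D_0=o_0=1$.

Once $G_i$ is revealed, $o_i$ is known. It is orthogonal to $U_i+Y_i$, and $\langle\eta,o_i\rangle=\sqrt{D_i}$ for all $\eta\in\mathcal A_i$. Suppose we next reveal only $E_{i+1}P_{o_i^\perp}$. By Lemma D.2, we still have
$$E_{i+1}o_i\sim\mathcal N\big(\text{known},\ \epsilon_{i+1}^2P_{V_{i+1}^\perp}\big).\tag{10}$$

**Lemma D.4.** With probability at least $0.9$, $D_J\ge c\rho$.

*Proof.* At the start of phase $i$, first reveal $E_iP_{o_{i-1}^\perp}$. This determines $\mathcal K$, so we can fix $Q$ before seeing $E_io_{i-1}$. At this moment $\Omega_i=P_{V_i^\perp}$. By (10), the vector in (8) is Gaussian with covariance $\epsilon_i^2D_{i-1}I_d$, and it is independent of $X$. By (9) and (F4),
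$$\mathbb E\Big[\frac{D_{i-1}}{D_i^{\rm start}}\ \Big|\ \text{past}\Big]\le\frac{q+1}{\epsilon_i^2(d-2)}.$$
By (7), this is at most $(1+C/\Lambda)/\rho$ for $i=1$, and at most $1+C/\Lambda$ for $i\ge2$. Since $J\le\Lambda$, iterated conditioning gives
$$\mathbb E\prod_{i=1}^J\frac{D_{i-1}}{D_i^{\rm start}}\le\frac C\rho.\tag{11}$$

By Lemma D.3, round $s$ of phase $i$ contributes at most
$$C\Big(\frac1{d_i}+\frac{q_i}{d_i}\min\{1,B_s/t_i\}\Big)$$
to the conditional mean of the sum of the $\delta$'s. By (1) and (4), each phase contributes at most $C\Lambda^{-2}$, and all phases together contribute at most $C/\Lambda$. With probability at least $0.95$, therefore,
$$\prod_i\frac{D_i}{D_i^{\rm start}}\ge1-\sum\delta\ge\frac12.$$
Combine this with Markov's inequality applied to (11). ∎

### D.4 The remaining samples

After round $\tau$, reveal $G_J$ and $E_{J+1}P_{o_J^\perp}$. The only unknown parameter is then $\zeta=E_{J+1}o_J$, whose law is (10). Next reveal $\xi_0,\dots,\xi_J$ and $x_{J+1}$ for $N'$ further samples. This determines all later responses and the output $\widehat w$.

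Each of these samples gives an observation $\langle o_J,\xi_J\rangle\zeta+\sqrt p\,\xi_{J+1}$. The posterior of $\zeta$ is therefore Gaussian with covariance
$$\Big(\epsilon_{J+1}^{-2}+p^{-1}\sum\langle o_J,\xi_J\rangle^2\Big)^{-1}P_{V_{J+1}^\perp}.$$
The choice of $p$ gives $N'/p\le\epsilon_{J+1}^{-2}$. With probability at least $0.95$, the scalar factor is thus at least $\epsilon_{J+1}^2/21$.

Let $\mathcal Z$ be the span of $V_{J+1}$, $E_{J+1}P_{o_J^\perp}\mathcal A_J$ and $\widehat w_{J+1}$. It is known, and its dimension is at most $\tau+\dim Y_J+2\le p/2$. Hence $\operatorname{dist}^2(\zeta,\mathcal Z)\ge cp\,\epsilon_{J+1}^2$ with probability at least $0.9$ overall.

By (6), $\beta_{J+1}=-\sqrt{D_J/p}\;\zeta$ modulo $\mathcal Z$. Keeping only the last block of $\mathbf G(\widehat w-w^*)=\mathbf G\widehat w+\sigma^2\beta$, we obtain
$$\|\widehat w-w^*\|_H^2\ge\frac{\sigma^4D_J}p\operatorname{dist}^2(\zeta,\mathcal Z).$$
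By Lemmas D.1 and D.4, with probability at least $0.7$ the instance satisfies both assumptions and the right side is at least
$$c\rho\,\epsilon_{J+1}^2=c\Lambda^{-6}p^{1-b}.$$
Some admissible realization of the matrices therefore has this risk with probability at least $1/2$. This proves the one-pass statement.

**Data reuse.** When $\tau=0$, all samples were revealed, so the argument covers every estimator. For $(\tau,K,N')=(T,T^{1+2/a},0)$, take $t_1=T$, so that $J=1$. Reveal the latent vectors of the whole dataset at the outset; they are independent of the matrices.

Replace step 2 by revealing $G_1v_1$, enlarging $V_1$ by $v_1$, and adding $G_1v_1$ to $U_1$. Then $h$ is known for any chosen subset, and Lemma D.2 holds with $\Omega_1=P_{V_1^\perp}$. By the first two parts of Lemma D.3, the sum of the $\delta$'s has mean at most $CTq_1/d_1\le C\Lambda^{-2}$. The rest of the proof is unchanged. ∎

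## E The Upper Bounds

We condition on a sketch satisfying (F1), and assume $H\ne0$.

### E.1 A preconditioner from mini-batch noise

**Lemma E.1.** Let $r\ge1$ and $n\ge Cr$. From $n$ rounds with fresh batches of arbitrary sizes, one can construct a matrix $P$ such that, with probability $1-e^{-cn}$,
$$\Sigma+r^{-a}I\preceq P\preceq C(\Sigma+r^{-a}I).$$

*Proof.* In every round, query the same fixed vector $v\ne0$ with $\iota=0$. Almost surely $\Sigma v\ne0$. Let $\hat e$ be the direction of $\Sigma^{1/2}v$. By (F5),
$$Y_t=\sqrt{B_t/\widehat R_t}\;\widehat g_t=\Sigma^{1/2}(\chi_{B_t}\hat e+g_\perp).$$
Pair the rounds. With $\alpha_t=\mathbb E\chi_{B_t}$, form
$$\zeta=\frac{\alpha_{t'}Y_t-\alpha_tY_{t'}}{(\alpha_t^2+\alpha_{t'}^2)^{1/2}}=\Sigma^{1/2}(\upsilon\hat e+g_\perp').$$
Here $g'_\perp\sim\mathcal N(0,P_{\hat e^\perp})$, and $\upsilon$ is independent of it. The variable $\upsilon$ is centered and $1$-sub-Gaussian. Its variance lies in $[c,1]$, because $\operatorname{Var}\chi_B$ is positive and tends to $1/2$.

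Let $\widehat\Sigma'$ be the average of $\zeta\zeta^\top$ over the pairs, and let $\Sigma'$ be its mean. Then $c\Sigma\preceq\Sigma'\preceq\Sigma$. The law of $\upsilon$ may vary between pairs, so we treat that coordinate separately.

Put $F=(\Sigma+r^{-a}I)^{-1/2}\Sigma^{1/2}$. Then $\|F\|\le1$ and $\|F\|_F^2\le Cr$ by (F1). Fix a small constant $c_0$. Each of the following holds with probability $1-e^{-cn}$.

- The empirical covariance of $Fg_\perp'$ is within $c_0$ of its mean. This is (F2), which holds with any fixed accuracy in place of $1/2$ after changing constants.
- The average of $\upsilon^2$ is within $c_0$ of its mean, by Bernstein's inequality.
- The average of $\upsilon Fg_\perp'$ has norm at most $c_0$. Indeed, given the $\upsilon$'s and the previous event, it is centered Gaussian with covariance at most $CFF^\top/n$.

Hence $\pm(\widehat\Sigma'-\Sigma')\preceq4c_0(\Sigma+r^{-a}I)$. Take $P=C(\widehat\Sigma'+r^{-a}I)$. ∎

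### E.2 Acceleration under sampling noise

Let $J\ge1$, $0<\omega\le1/4$ and $\gamma=\omega^2/J$. For $1\le i\le J$, put $\delta_i=2^{1-i}$ and $\beta_i=1-\delta_i$. Given gradients $g_t$, we use the iteration
$$m_t^i=\beta_im_{t-1}^i+g_t,\qquad u_{t+1}=u_t-\gamma\sum_{i=1}^Jm_t^i,\qquad m_{-1}^i=0.\tag{12}$$
Let $p_t(x)$ be its scalar solution when $g_t=xu_t$ and $u_0=1$.

**Lemma E.2.** If $0<x\le1$ and $\omega\sqrt x\ge\delta_J$, then
$$\sum_{t\ge0}p_t(x)^2\le\frac{CJ}{\omega\sqrt x},\qquad\sum_{t\ge1}\big(p_{t-1}(x)-p_t(x)\big)^2\le CJ\omega\sqrt x .$$

*Proof.* Put $p_{-1}=1$ and
$$\mathcal H_t=xp_tp_{t+1}+\frac\gamma2\sum_i(1+\beta_i)(m_t^i)^2,$$
so that $\mathcal H_{-1}=x$. From (12),
$$xp_t(p_{t+1}-p_{t-1})=-\gamma\sum_i(m_t^i+m_{t-1}^i)(m_t^i-\beta_im_{t-1}^i).$$
Expanding gives $\mathcal H_t-\mathcal H_{t-1}=-\frac\gamma2\sum_i\delta_i(m_t^i+m_{t-1}^i)^2$. Completing squares gives $\mathcal H_t\ge xp_t^2(1-\omega^2x/2)\ge xp_t^2/2$. Thus $p_t$ is bounded, and
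$$\sum_t(m_t^i+m_{t-1}^i)^2\le\frac{2x}{\gamma\delta_i}\qquad\text{for each }i.\tag{13}$$

The generating functions of these sequences satisfy
$$\widehat m^i(z)=\frac{x\widehat p(z)}{1-\beta_iz},\qquad(1-z)\widehat p(z)=\frac1{1+F(z)},\qquad F(z)=\frac{x\gamma z}{1-z}\sum_i\frac1{1-\beta_iz}.$$
The differences $p_{t-1}-p_t$ have generating function $\widehat r=1-(1-z)\widehat p$.

The rational function $\widehat p$ has no pole in the closed unit disc. Boundedness excludes the interior, (13) with $i=1$ excludes the circle apart from $-1$, and $|F(-1)|<1$. We may therefore use Parseval's identity. Put $\phi=2\omega\sqrt x\le1/2$ and split the unit circle into two arcs.

On the arc $|1-z|\ge\phi$, the inequality $|1-\beta_iz|\ge|1-z|/2$ gives $|F|\le\phi^2/(2|1-z|^2)\le1/2$. Hence $|\widehat p|\le2/|1-z|$ and $|\widehat r|\le\phi^2/|1-z|^2$. The integrals of their squares are at most $C/\phi$ and $C\phi$.

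On the arc $|1-z|<\phi$, choose $i$ with $\phi/2\le\delta_i\le\phi$. There $|(1+z)\widehat m^i|\ge x|\widehat p|/(2\phi)$. By (13), the normalized integral of $|\widehat p|^2$ over this arc is at most
$$\frac{4\phi^2}{x^2}\cdot\frac{2x}{\gamma\delta_i}\le\frac{64J}\phi.$$
Since $|\widehat r|^2\le2+2\phi^2|\widehat p|^2$ there, the integral of $|\widehat r|^2$ is at most $CJ\phi$. ∎

**Lemma E.3 (Ridge solver).** Let $\ell\ge1$, $A=\Sigma+\ell^{-a}I$ and $\epsilon=2^{-b-2}$. Suppose $n$ rounds of size at least $B$ are available, with
$$\theta\ell\le\min\{nB,\ n\min\{n,B\}^{2/a}\}.$$
The first half of the rounds is used for Lemma E.1, which fails with probability at most $1/(100L)$. Conditionally on its success, for any given $f$ the second half produces $\Delta$ with
$$\mathbb E\|\Delta-A^{-1}f\|_A^2\le\epsilon\|A^{-1}f\|_A^2 .$$

*Proof.* We have $n\ge\theta^{1/3}$. Apply Lemma E.1 with $r=\min\{\ell,cn\}$, and change variables by $P^{1/2}$. In the new variables, still written $A,\Sigma,f$,
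$$\mu I\preceq A\preceq I,\qquad\Sigma\preceq A,\qquad\mu=c(r/\ell)^a,\qquad\mu_j(\Sigma)\le C\min\{1,(r/j)^a\}.$$
Since $A\succeq(\Sigma+\mu I)/2$, operator monotonicity gives
$$\operatorname{tr}(A^{-1/2}\Sigma)\le\sqrt2\sum_j\frac{\mu_j(\Sigma)}{\sqrt{\mu_j(\Sigma)+\mu}}\le CL\big(r+\ell(r/\ell)^{a/2}\big).\tag{14}$$
The last step bounds the summand by $\sqrt{\mu_j(\Sigma)}$ for $j\le\ell$ and by $\mu_j(\Sigma)/\sqrt\mu$ for $j>\ell$.

Considering $r=\ell$ and $r=cn$ separately, the hypothesis implies
$$(\ell/r)^{a/2}\le Cn\theta^{-1/3},\qquad\ell+r(\ell/r)^{a/2}\le CnB\theta^{-1/2}.\tag{15}$$

Run (12) from $u_0=0$ for $n_0=\lfloor n/2\rfloor$ steps, estimating $Au_t-f$ by one Hessian–vector round. Take $J=1+\lceil\log_2n\rceil$ and $\omega=C_3J/(n_0\sqrt\mu)$, where $C_3$ is a large constant chosen before $C_2$. By (15), $\omega\le1/4$. Also $\omega\sqrt\mu\ge\delta_J$, so Lemma E.2 applies on the whole spectrum of $A$.

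The gradient errors $\xi_t$ are martingale differences. By (F4), their conditional covariance is at most $3\|u_t\|_A^2\Sigma/B$. By linearity, the error $e_t=u_t-A^{-1}f$ satisfies
$$e_t=p_t(A)e_0-\sum_{s<t}A^{-1}(p_{t-s-1}-p_{t-s})(A)\,\xi_s .$$

Let $\mathcal S=\sum_{t<n_0}\mathbb E\|e_t\|_A^2$. Lemma E.2 and the inequality $\|u_t\|_A^2\le2\|e_t\|_A^2+2\|e_0\|_A^2$ give
$$\mathcal S\le\frac C{C_3}n_0\|e_0\|_A^2+\varrho\,\big(\mathcal S+n_0\|e_0\|_A^2\big),\qquad\varrho=\frac{CJ\omega}B\operatorname{tr}(A^{-1/2}\Sigma).$$
By (14) and (15), $\varrho\le CC_3L^3\theta^{-1/2}$. Taking $C_3$ and then $C_2$ large yields $\mathcal S\le\epsilon n_0\|e_0\|_A^2$. Output the average of $u_0,\dots,u_{n_0-1}$ and apply Jensen's inequality. ∎

### E.3 Proof of Proposition B.2

Let $\psi=\mathbb E[zy\mid S,w^*]$, and define
$$A_i=\Sigma+\ell_i^{-a}I,\qquad\bar u_i=A_i^{-1}\psi,\qquad\Phi_i(u)=\mathcal E(u)+\ell_i^{-a}|u|^2 .$$
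Then $\Phi_i(u)=\Phi_i(\bar u_i)+\|u-\bar u_i\|_{A_i}^2$ and $\Phi_i\le\Phi_{i-1}$.

**The algorithm.** Set $u_0=0$. Let $g_0$ be the average of $-zy$ over the samples of stage $0$, obtained from gradient queries at $0$. For $i=1,\dots,I$:

1. Use the first group of rounds to apply Lemma E.3 with $\ell=\ell_i$ and $f_i=-(g_{i-1}+\ell_i^{-a}u_{i-1})$. Call the result $\Delta_i$, and set $u_i=u_{i-1}+\Delta_i$.
2. Use the second group to compute $\widehat\Sigma_i\Delta_i$, where $\widehat\Sigma_i$ is the empirical covariance of that group. Set $g_i=g_{i-1}+\widehat\Sigma_i\Delta_i$.

The output is $u_I$. Condition (2) implies the hypothesis of Lemma E.3, because $k\ge\ell_i$.

**Analysis.** By Lemma C.1 and Markov's inequality, the following hold together with probability at least $0.9$:

- the sketch satisfies (F1);
- $\|w^*\|_H^2\le C$;
- $\Phi_i(\bar u_i)\le CL\ell_i^{1-b}$ for all $i$;
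- all preconditioners succeed.

This event depends only on $S$, $w^*$ and the preconditioner rounds, whose queries are fixed. We condition on these.

The errors $\eta_i=g_i-(\Sigma u_i-\psi)$ form a centered martingale. Put $X_i=\ell_i^{b-1}\mathbb E\Phi_i(u_i)$, and let $Y_i$ be the least number with $\mathbb E\eta_i\eta_i^\top\preceq Y_ik^{-b}\Sigma$. Then $X_0\le C$, and (F4) gives $Y_0\le C/\theta$. By (F1),
$$\mathbb E\|\eta_{i-1}\|_{A_i^{-1}}^2\le CY_{i-1}k^{-b}\ell_i\le CY_{i-1}\ell_i^{1-b}.$$

We have $A_i^{-1}f_i=\bar u_i-u_{i-1}-A_i^{-1}\eta_{i-1}$. Therefore
$$\|A_i^{-1}f_i\|_{A_i}^2\le2\Phi_{i-1}(u_{i-1})+2\|\eta_{i-1}\|_{A_i^{-1}}^2,\qquad u_i-\bar u_i=(\Delta_i-A_i^{-1}f_i)-A_i^{-1}\eta_{i-1}.$$
Lemma E.3, with $\epsilon=2^{-b-2}$, now yields
$$X_i\le\tfrac12X_{i-1}+C(L+Y_{i-1}),\qquad\mathbb E\|\Delta_i\|_\Sigma^2\le C\ell_i^{1-b}(X_{i-1}+Y_{i-1}).$$

The second group contains at least $\theta k^b\ell_i^{1-b}$ samples. By (F4),
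$$Y_i\le Y_{i-1}+C(X_{i-1}+Y_{i-1})/\theta .$$
Since $I+1\le2L$, induction gives $X_i\le CL$ and $Y_i\le C(i+1)L/\theta\le1$. Markov's inequality applied to $\Phi_I(u_I)\ge\mathcal E(u_I)$ finishes the proof. ∎

### E.4 The multi-pass upper bound

Let $k=\min\{M,N^{1/b},T^{1+2/a}\}/\theta$. If $k<1$, output $0$. Otherwise put $A=\Sigma+k^{-a}I$ and $\bar u=A^{-1}\psi$. Let $\widehat A$ and $\widetilde u$ be their counterparts for the full sample.

By (F1) and (F2), $A/2\preceq\widehat A\preceq2A$ with probability $1-e^{-cN}$. Moreover,
$$\widehat A(\widetilde u-\bar u)=\frac1N\sum_iz_i(y_i-z_i^\top\bar u)-k^{-a}\bar u .$$
The right side is centered. By (F4), its covariance is at most $3(\sigma^2+\|w^*\|_H^2)\Sigma/N$. Together with Lemma C.1 and Markov's inequality, this shows that with probability at least $0.8$,
$$\mathcal E(\widetilde u)\le C(k^{1-b}+k/N)\le Ck^{1-b},\qquad\|\widetilde u\|_A\le C .$$

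It remains to compute $\widetilde u$. Apply Lemma E.1 with $r=\min\{k,cT\}$, using $\lfloor T/2\rfloor$ single-sample rounds on distinct samples. The matrix $P^{-1/2}\widehat AP^{-1/2}$ then has condition number at most $C(k/r)^a\le CT^2\theta^{-2/3}$.

Use the remaining rounds for preconditioned Chebyshev iteration with full batches, starting from $0$. This reduces the $\widehat A$-distance to $\widetilde u$ by a factor of at most $2\exp(-c\theta^{1/3})\le1/N$. The output therefore has excess risk at most $Ck^{1-b}$ with probability at least $2/3$. ∎

## F Limitations

The bounds match up to polylogarithmic factors, which we have not optimized. For schedules with short bursts of large batches, the lower bound remains valid, but we do not claim that it is tight.

The lower bound is a worst case over Assumptions 1 and 2, so a particular spectrum can be easier. It assumes one averaged gradient per round and does not cover methods that inspect per-sample gradients or take several local steps per round. The optimal algorithm knows $a$, $b$ and $C_0$, works in exact arithmetic, and stores up to order $T$ vectors.
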